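\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hu}{\widehat u}
\newcommand{\toD}{\overset{D}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cG}{\mathcal G}

\title{Nonuniformity of P-values Occurs Either at Once or Late\\ under Elliptical Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The p-values reported for logistic regression eventually fail as the number of covariates $p$ grows with the sample size $n$. We ask which breakdown exponents $\alpha_0$, in the sense of $p\asymp n^{\alpha_0}$, are possible under the global null when the covariates follow a Gaussian scale mixture. If the scale has a finite moment of some positive order, the only possibilities are $0$ and $1$. Wald p-values are valid for every diverging $p=o(n)$ when the covariates are in the domain of attraction of the normal law. Otherwise they fail at every polynomial rate. For tails of index $a<2$, the Wald statistic converges to $N(0,\rho_a)$ however slowly $p$ diverges. The factor $\rho_a$ depends only on $a$, and its range is exactly the interval $(1,4\log2)$.
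\end{abstract}

\section{Introduction}

A logistic regression is usually summarized by one Wald p-value per covariate. These p-values are calibrated by a theory in which the number of covariates $p$ is fixed, so a user needs to know how large $p$ may be for a given sample size $n$. In the linear model with Gaussian errors the issue does not arise, since the $t$-test is exact for every design of full rank.

Fan, Demirkaya and Lv \cite{FDL} proposed to describe the situation in nonlinear models by a breakdown exponent: the value $\alpha_0$ such that null p-values stop being uniform at $p\asymp n^{\alpha_0}$. For logistic regression under the global null, with a Gaussian or uniform orthonormal design, they argued that $\alpha_0=2/3$. Their argument is built on the spherical symmetry of the maximum likelihood estimator (MLE), and they asked about wider classes of random designs. Soon afterwards Sur, Chen and Cand\`es \cite{SCC} found the exact distortion for Gaussian designs when $p/n$ has a positive limit, and observed that it disappears as this limit tends to zero. This points to $\alpha_0=1$ in the Gaussian case. It leaves open whether other designs with the same symmetry break down early, and at which exponents.

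The natural class for this question has independent rows
\begin{equation}\label{design}
x_i=R_i\,\Sigma^{1/2}z_i,\qquad z_i\sim N(0,I_p),
\end{equation}
where $\Sigma$ is nonsingular and the $R_i$ are independent copies of a fixed positive variable $R$, independent of the $z_i$. By Schoenberg's theorem \cite{Sch}, Gaussian scale mixtures are the only spherical families that are consistent across all dimensions. They include the multivariate $t$ laws. One might expect every exponent to occur. If $R$ has tail index $a>2$, the largest leverage is of order $pn^{2/a-1}$ until it saturates, so Huber's small leverage condition \cite{Huber} is lost at $p\asymp n^{1-2/a}$.

We show that no intermediate exponent occurs, provided that $ER^\eta<\infty$ for some $\eta>0$. If the covariates are in the domain of attraction of the normal law, the p-values are valid for all diverging $p=o(n)$ and fail at $p\asymp n$. If they are not, the p-values are too small along a subsequence, for every polynomial growth rate. For regularly varying tails of index $a<2$, the Wald statistic has a normal limit whose variance $\rho_a>1$ is the same at $p=\lfloor\log\log n\rfloor$ as at $p=\lfloor n/\log n\rfloor$. The limiting size of a nominal $5\%$ test can be anything between $5\%$ and about $24\%$. Thus the early breakdown envisaged in \cite{FDL} does exist, and the tail of the design decides whether it happens.

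Existing distribution theory does not reach these statements. Classical results such as \cite{HS} need $p^2\log p=o(n)$ and moment conditions on the design. The exact results in \cite{SCC,SC,ZSC,Bellec,Ster} concern Gaussian rows with $p\asymp n$. Scale mixtures were studied for robust linear regression in \cite{EK}, and for classification by the replica method in \cite{ASV}, again with $p\asymp n$. The bounds in \cite{CPZ} allow arbitrary designs but concern the full likelihood ratio. Our dichotomy resembles the theorem of Gin\'e, G\"otze and Mason \cite{GGM} on Student's statistic, although here the limit in the heavy-tailed case is still normal and only its variance is wrong.

The proof locates the MLE by the Gaussian min--max theorem \cite{Gordon,TAH}, which is by now a standard method. That theorem says nothing directly about the reported standard error, which depends on a Hessian with unbounded weights. We determine it by playing two first moment inequalities against each other. One comes from Gaussian integration by parts, as used for single index models by Bellec \cite{Bellec}. The other comes from a Rice formula based on the spherical symmetry emphasized in \cite{FDL}; see \cite{MBB,AMS} for other uses of Kac--Rice formulas in regression.

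Section \ref{sec2} gives the limit law for deterministic row scales. Section \ref{sec3} contains the main results for model \eqref{design}. Section \ref{sec4} works out examples, and Section \ref{sec5} discusses what remains open. All proofs are in the Appendix.

\section{Characterization of p-values for given row scales}\label{sec2}

\subsection{The Wald statistic and a technical condition}

Let $b(\theta)=\log(1+e^\theta)$. As in the main theorems of \cite{FDL}, we fit the model $P(y_i=1\mid x_i)=b'(x_i^T\beta)$ and work under the global null, so the $y_i$ are fair coin flips independent of all design variables. With $\hb$ the MLE, the Wald statistic is
\[
T_j=\hb_j\big/(\widehat A^{-1})_{jj}^{1/2},\qquad \widehat A=\sum_{i=1}^n b''(x_i^T\hb)\,x_ix_i^T,
\]
and the conventional p-value is $2\Phi(-|T_j|)$. We set $\hb=0$ and $T_j=0$ if the MLE does not exist. Both $\Sigma$ and $j$ may vary with $n$.

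In this section $x_i=\sigma_i\Sigma^{1/2}z_i$, where the scales $\sigma_i>0$ are deterministic and may depend on $n$. Multiplying all scales by one constant does not change $T_j$, so we are free to normalize them.

\begin{condition}\label{cond}
We have $p\to\infty$, and the measures $m_n=p^{-1}\sum_{i=1}^n(\sigma_i^2\wedge1)\,\delta_{\sigma_i}$ converge weakly on the compact space $[0,\infty]$ to a finite measure $m$ with $m([0,\infty])>2$ and $m(\{\infty\})<1/2$.
\end{condition}

When $p=o(n)$, we can always normalize $m_n$ to have mass $3$ and pass to a convergent subsequence. The only real restriction is then that fewer than about $p/2$ rows are of larger order than the normalizing scale.

For $\gamma,\lambda,\sigma>0$ and $z\in\mathbb R$, define $\theta=\theta(\sigma,z)$ and $u=u(\sigma,z)$ by
\begin{equation}\label{prox}
\theta+\lambda\sigma^2b'(\theta)=\gamma\sigma z,\qquad u=\sigma b'(\theta).
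\end{equation}
For a function $\xi(\sigma,z)$ and $Z\sim N(0,1)$, write
\[
\av\xi=\int_{[0,\infty]}\frac{E\,\xi(\sigma,Z)}{\sigma^2\wedge1}\,m(d\sigma).
\]
The integrand is extended to $\sigma=0$ and $\sigma=\infty$ by continuity; Lemma \ref{scalar} gives the endpoint values. Consider the equations
\begin{equation}\label{system}
\lambda^2\av{u^2}=\gamma^2,\qquad \lambda\av{zu}=\gamma .
\end{equation}

\subsection{The limit law}

\begin{theorem}[Given row scales]\label{thm1}
Under Condition \ref{cond}, the system \eqref{system} has a unique solution $(\gamma,\lambda)\in(0,\infty)^2$. The MLE exists with probability tending to one, and
\[
\{p/(\Sigma^{-1})_{jj}\}^{1/2}\,\hb_j\toD N(0,\gamma^2),\qquad T_j\toD N(0,\rho),\quad \rho=\gamma^2/\lambda .
\]
Moreover $\rho\ge1$, with equality if and only if $m((0,\infty))=0$.
\end{theorem}

For equal scales and $p\asymp n$, \eqref{system} is the system of \cite{SCC}. Theorem \ref{thm1} allows $p$ to diverge arbitrarily slowly and puts no upper bound on the largest scales.

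\section{Nonuniformity of p-values under elliptical designs}\label{sec3}

\subsection{The rows that do the damage}

Theorem \ref{thm1} sorts the rows into three kinds. A row with $\sigma_i\to0$ sees only the quadratic part of the logistic loss, as in classical theory. A row with $\sigma_i\to\infty$ acts as a one-sided linear constraint on $\hb$. Such rows change the variance of $\hb_j$, but the reported standard error accounts for the change. Only rows of intermediate scale distort the p-values, and they do so exactly when their total weight in $m_n$ does not vanish.

Under model \eqref{design} with $p=o(n)$, the normalizing scale $s$ tends to infinity. The growth rate of $p$ decides how fast $s$ moves through the tail of $R$, but every regular rate visits the whole tail. What matters is therefore whether rows with $R_i\asymp s$ are negligible for all large $s$. This leads to L\'evy's condition
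\begin{equation}\label{dan}
\lim_{s\to\infty}\frac{s^2P(R>s)}{E[R^2\,1\{R\le s\}]}=0,
\end{equation}
which says that $R$ is in the domain of attraction of the normal law. It holds whenever $ER^2<\infty$.

\subsection{Main results}

\begin{theorem}[Zero--one law for the breakdown exponent]\label{thm2}
Assume model \eqref{design} and the global null.
\begin{enumerate}
\item[(a)] If \eqref{dan} holds, then $T_j\toD N(0,1)$ whenever $p\to\infty$ and $p=o(n)$.
\item[(b)] Suppose that \eqref{dan} fails and $ER^\eta<\infty$ for some $\eta>0$. Then there is $\rho>1$, depending only on the law of $R$, with the following property. For every sequence $p=p_n\to\infty$ with $p_n=o(n)$ and $p_{n+1}/p_n\to1$, we have $T_j\toD N(0,\rho)$ along a subsequence.
\item[(c)] For every law of $R$, if $p/n\to c_0\in(0,1/2)$, then $T_j\toD N(0,\rho)$ for some $\rho>1$.
\end{enumerate}
\end{theorem}

In particular, under the moment condition, validity at $p=\lfloor n^{\alpha_0}\rfloor$ for one $\alpha_0\in(0,1)$ implies validity for all of them.

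For regularly varying tails no subsequence is needed and the limit is explicit. Put
\[
\mathcal M(\tau,\rho)=E\min_{x\in\mathbb R}\Big\{b(\tau x)+\tfrac12(x-\sqrt\rho\,Z)^2\Big\}-\log2 .
\]

\begin{theorem}[Universal inflation]\label{thm3}
Assume model \eqref{design} and the global null, and let $P(R>s)$ be regularly varying with index $-a$, where $0<a<2$. Whenever $p\to\infty$ and $p=o(n)$, we have $T_j\toD N(0,\rho_a)$, where $\rho_a$ is the unique root of
\begin{equation}\label{rhoa}
\int_0^\infty \mathcal M(\tau,\rho)\,\tau^{-1-a}\,d\tau=0 .
\end{equation}
The function $a\mapsto\rho_a$ is continuous, and
\[
1<\rho_a<4\log2,\qquad \lim_{a\uparrow2}\rho_a=1,\qquad \lim_{a\downarrow0}\rho_a=4\log 2 .
\]
\end{theorem}

\section{Examples}\label{sec4}

\subsection{Fixed covariate laws}

For the multivariate $t$ law with $a$ degrees of freedom, $P(R>s)$ is asymptotic to a constant times $s^{-a}$. The p-values are valid for all diverging $p=o(n)$ when $a\ge2$, which includes the infinite variance case $a=2$. They are invalid for all such $p$ when $a<2$, as with Cauchy covariates. The nominal $5\%$ test then has limiting size $2\Phi(-1.96/\sqrt{\rho_a})$, and the supremum of this over $a$ is about $0.239$.

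For the Gaussian design with $p=o(n)$, take $\sigma_i^2=3p/n$. Then $m=3\delta_0$ and $\gamma^2=\lambda=4/3$. On the original scale with $\Sigma=I_p$, both $T_j$ and $\sqrt n\,\hb_j/2$ converge to $N(0,1)$. The same holds for the uniform orthonormal design. Indeed, Gram--Schmidt orthogonalization to length $\sqrt n$, with column $j$ taken last, leaves $T_j$ unchanged and multiplies $\hb_j$ by $1+o_P(1)$. Hence the coordinatewise failure at $p\asymp n^{2/3}$ stated in Theorems 2 and 3 of \cite{FDL} does not occur, in agreement with \cite{SCC}. The discrepancy of order $p^{3/2}/n$ used in \cite{FDL} is aggregated over all coordinates, and is compatible with a relative error of order $p/n$ in each.

\subsection{Contaminated designs}

Let $p\to\infty$ and $p=o(n)$. Multiply $\lfloor p/4\rfloor$ rows of a Gaussian design by $t_n(n/p)^{1/2}$. If $t_n\to t\in(0,\infty)$, then $m$ has an atom in $(0,\infty)$ and the p-values are invalid. If $t_n\to\infty$, then $m=3\delta_0+\frac14\delta_\infty$ and they are valid. Moderate outliers do harm, while enormous ones do not.

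Intermediate exponents can be produced by letting the design change with $n$. Fix $\alpha_0\in(0,1)$ and multiply $k=\lfloor n^{\alpha_0}\rfloor$ rows by $(n/k)^{1/2}$. With the same normalization, these rows place mass $3\wedge(k/p)$ at $(3p/k)^{1/2}$. The p-values fail when $p\asymp n^{\alpha_0}$. They are valid both for $1\ll p\ll n^{\alpha_0}$ and for $n^{\alpha_0}\ll p\ll n$.

\section{Discussions}\label{sec5}

For elliptical covariates with a tail index below two, a large ratio $n/p$ does not protect the conventional p-values. With finite variance it does, even when some leverages are close to one.

Our results are confined to the global null without an intercept. A nonzero signal makes the responses of large rows nearly deterministic, and we do not know the answer in that case. Theorem \ref{thm2}(b) does not cover laws with no moment of any positive order. We also have not proved that $\rho_a$ is monotone in $a$. Designs with independent heavy-tailed entries lack the spherical symmetry used here and would need another argument.

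\appendix
\section{Proofs of main results}

Constants $c,C>0$ do not depend on $n$. Norms are Euclidean or operator norms.

\subsection{Proof of Theorem \ref{thm1}}

Let $G$ have rows $(1-2y_i)z_i^T$, so that $G$ is a standard Gaussian $n\times p$ matrix. After replacing $\beta$ by $\Sigma^{1/2}\beta$, the negative log-likelihood is, up to a constant,
\[
\mathcal L(\beta)=F(G\beta),\qquad F(x)=\sum_{i=1}^n\{b(\sigma_ix_i)-\log2\}.
\]
From now on $\hb$ is the minimizer of $\mathcal L$, and
\[
\hu=\nabla F(G\hb),\quad W=\nabla^2F(G\hb),\quad B=(G^TWG)^{-1},\quad M=W-WGBG^TW .
\]
The score equation is $G^T\hu=0$. We have $T_j=e^T\hb/(e^TBe)^{1/2}$, where $e$ is the unit vector along the $j$th column of $\Sigma^{-1/2}$. The limit laws in the theorem thus follow from
\begin{equation}\label{goal}
\sqrt p\,e^T\hb\toD N(0,\gamma^2),\qquad p\,e^TBe\toP\lambda .
\end{equation}

Let $L$ index the $\lfloor p/2\rfloor$ largest scales and let $S$ index the others. By Condition \ref{cond} there is $K\ge1$ such that, for large $n$,
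\begin{equation}\label{SL}
\max_{i\in S}\sigma_i\le K,\qquad p\le\|\sigma_S\|^2\le Cp .
\end{equation}
Note also that $m([0,\infty))>0$. The proof has four parts.

\medskip\noindent\textbf{Part 1: Scalar estimates.} Put $f=b(\theta)-\log2$. We will use
\begin{equation}\label{elem}
\theta b'(\theta)=u(\gamma z-\lambda u),\qquad -t\,b'(t)\le\min(1,-t/2)\quad(t\in\mathbb R).
\end{equation}

\begin{lemma}\label{scalar}
(a) We have $0<u\le\min\{\sigma,\ \gamma z_+/\lambda+\lambda^{-1/2}\}$.

(b) For $\xi\in\{u^2,zu,f\}$, the ratio $E\xi/(\sigma^2\wedge1)$ extends continuously to $(\sigma,\gamma,\lambda)\in[0,\infty]\times(0,\infty)^2$, with endpoint values
\[
\begin{array}{c|ccc}
 & u^2 & zu & f\\ \hline
\sigma=0 & 1/4 & \gamma/4 & \gamma^2/8-\lambda/4\\
\sigma=\infty & \gamma^2/(2\lambda^2) & \gamma/(2\lambda) & -\log2
\end{array}
\]
If $h\sim N(0,I_n)$, then $p^{-1}\sum_i\xi(\sigma_i,h_i)\toP\av\xi$.

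(c) If $\gamma^2\le\lambda$, then $E[\theta b'(\theta)]<0$ for every $\sigma\in(0,\infty)$.
\end{lemma}

\begin{proof}
(a) By \eqref{elem}, $\lambda u^2\le\gamma zu+1$.

(b) For $\sigma\le1$ we have $|\theta|\le\sigma(\gamma|z|+\lambda)$. Locally uniformly in $(\gamma,\lambda)$,
\[
\theta=\gamma\sigma z-\lambda\sigma^2/2+O\{\sigma^3(1+|z|)\},\quad b'(\theta)=\tfrac12+\tfrac\theta4+O(|\theta|^3),\quad f=\tfrac\theta2+\tfrac{\theta^2}8+O(\theta^4).
\]
This gives the first row. As $\sigma\to\infty$, $u$ stays bounded by (a), so $\theta\to-\infty$. Then $u(\gamma z-\lambda u)$ tends to zero from below, which forces $u\to\gamma z_+/\lambda$. By convexity, $-\log2\le f\le\theta b'(\theta)\le\gamma^2z^2/(4\lambda)$. Dominated convergence gives the second row. The same bounds show that $E\xi^2\le C(\sigma^2\wedge1)$, so the normalized sum has variance $O(1/p)$. Its mean converges by Condition \ref{cond}.

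(c) With $\varphi$ the standard normal density, $\theta(\sigma,Z)$ has density
\[
q(t)=\varphi\Big(\frac{t+\lambda\sigma^2b'(t)}{\gamma\sigma}\Big)\frac{1+\lambda\sigma^2b''(t)}{\gamma\sigma}.
\]
Since $b''$ is even and $b'(-t)=1-b'(t)=e^{-t}b'(t)$, for $t>0$ we get
\[
\log\frac{b'(t)q(t)}{b'(-t)q(-t)}=t\Big(1-\frac\lambda{\gamma^2}\Big)-\frac{\lambda^2\sigma^2\{2b'(t)-1\}}{2\gamma^2}<0 .
\]
Hence $\int_0^\infty t\{b'(t)q(t)-b'(-t)q(-t)\}\,dt<0$.
\end{proof}

By (b) and \eqref{elem}, the integrand of $\av{\theta b'(\theta)}$ equals $(\gamma^2-\lambda)/4$ at $\sigma=0$ and vanishes at $\sigma=\infty$. Every solution of \eqref{system} has $\av{\theta b'(\theta)}=0$. Part (c) therefore gives $\gamma^2\ge\lambda$, with equality exactly when $m((0,\infty))=0$. This is the last assertion of the theorem.

\medskip\noindent\textbf{Part 2: An auxiliary problem and the system \eqref{system}.}
For $\sigma\in(0,\infty)$, $\theta$ decreases strictly in $\lambda$, and $\lambda u=\gamma z-\theta/\sigma$ increases from $0$ to $\infty$. So $\lambda^2\av{u^2}$ increases strictly from $\gamma^2m(\{\infty\})/2<\gamma^2$ to $\infty$. The first equation of \eqref{system} thus defines a continuous function $\lambda(\gamma)$. With $\lambda=\lambda(\gamma)$, put
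\[
\psi(\gamma)=\av f,\qquad \Delta(\gamma)=\av{zu}-\av{u^2}^{1/2}=\av{\theta b'(\theta)}/\gamma .
\]
Solutions of \eqref{system} correspond to zeros of $\Delta$.

The convex conjugate $F^*$ is continuous on its domain $\mathcal U=\prod_i[0,\sigma_i]$. For independent $g\sim N(0,I_p)$ and $h\sim N(0,I_n)$, define
\[
\mathcal A_\gamma(v)=\gamma\,(h^Tv-\|g\|\,\|v\|)-F^*(v),\qquad \Psi(\gamma)=\max_{v\in\mathcal U}\mathcal A_\gamma(v).
\]
The function $\Psi$ is convex. Given $(\gamma,\lambda)$, let $x^\circ_i=\theta(\sigma_i,h_i)/\sigma_i$ and $u_i^\circ=u(\sigma_i,h_i)$. Then $u^\circ=\nabla F(x^\circ)$ and $\gamma h=x^\circ+\lambda u^\circ$.

First choose the random $\lambda$ for which $\lambda\|u^\circ\|=\gamma\|g\|$. By monotonicity and Lemma \ref{scalar}(b), it converges in probability to $\lambda(\gamma)$. For this choice,
\begin{equation}\label{gap}
\mathcal A_\gamma(v)=F(x^\circ)-\{F^*(v)+F(x^\circ)-v^Tx^\circ\}-\gamma\|g\|\Big(\|v\|-\frac{v^Tu^\circ}{\|u^\circ\|}\Big).
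\end{equation}
The term in braces is the sum of the Kullback--Leibler divergences between Bernoulli laws with means $v_i/\sigma_i$ and $u_i^\circ/\sigma_i$. By Pinsker's inequality it is at least $2\sum_i(v_i-u_i^\circ)^2/\sigma_i^2$. Both subtracted terms are nonnegative and vanish at $v=u^\circ$, so $\Psi(\gamma)=F(x^\circ)$. As $F(x^\circ)$ is monotone in $\lambda$,
\begin{equation}\label{Psi}
\Psi(\gamma)/p\toP\psi(\gamma).
\end{equation}

Next take any deterministic $(\gamma,\lambda)$. Since $F^*(u^\circ)=u^{\circ T}x^\circ-F(x^\circ)$, uniformly for $\gamma'$ in bounded sets we have
\begin{equation}\label{line}
\Psi(\gamma')/p\ge\mathcal A_{\gamma'}(u^\circ)/p=\gamma'\{\av{zu}-\av{u^2}^{1/2}\}+\av f-\av{\theta b'(\theta)}+o_P(1).
\end{equation}
With $\lambda=\lambda(\gamma)$ this gives $\psi(\gamma')\ge\psi(\gamma)+(\gamma'-\gamma)\Delta(\gamma)$. Since $\Delta$ is continuous, $\psi$ is convex with derivative $\Delta$.

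\emph{$\Delta$ is negative near zero.} At $\lambda=\gamma^2$ we have $\gamma u\le\min(\gamma\sigma,z_++1)$, so $\gamma^2\av{u^2}\to m(\{\infty\})/2<1$ as $\gamma\to0$. Hence $\lambda(\gamma)>\gamma^2$ for small $\gamma$, and $\Delta(\gamma)<0$ by Part 1.

\emph{$\Delta$ is positive somewhere.} By \eqref{Psi} and \eqref{line}, it suffices to find one pair $(\gamma,\lambda)$ with $\av{zu}>\av{u^2}^{1/2}$, for then $\psi(\gamma')\to\infty$ as $\gamma'\to\infty$. Take $\lambda=\Lambda\gamma$ with $\Lambda$ fixed and let $\gamma\to\infty$. Then $\av{u^2}$ stays bounded by Lemma \ref{scalar}(a), and $E[Zu]\ge0$ because $u$ increases in $z$. If $m(\{0\})>0$, then $\av{zu}\ge\gamma m(\{0\})/4\to\infty$ and we are done. Otherwise use that $u\to\min(z_+/\Lambda,\sigma)$ for $\sigma>0$. Dominated convergence and Fatou's lemma give
\[
\av{u^2}\to I/\Lambda^2,\qquad\liminf\av{zu}\ge I/\Lambda,\qquad I=\int\frac{E\min(Z_+,\Lambda\sigma)^2}{\sigma^2\wedge1}\,m(d\sigma).
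\]
For large $\Lambda$ we have $I>1$, since $m([0,\infty])>2$. This proves the claim, and so $\Delta$ has a zero.

\emph{Uniqueness.} Let $(\gamma_k,\lambda_k)$, $k=1,2$, solve \eqref{system}, and put $r_k=\gamma_k/\lambda_k=\av{zu_k}=\av{u_k^2}^{1/2}$. The proof of Lemma \ref{scalar}(b) also applies to $u_1u_2$. We have
\[
\av{\theta_kb'(\theta_l)}=\av{u_l(\gamma_kz-\lambda_ku_k)}=\lambda_k(r_kr_l-\av{u_ku_l}).
\]
This is zero for $k=l$, and nonnegative for $k\ne l$ by the Cauchy--Schwarz inequality. Hence $\av{(\theta_1-\theta_2)\{b'(\theta_1)-b'(\theta_2)\}}\le0$. The integrand is nonnegative. If $\gamma_1\neq\gamma_2$ it is positive on $[0,\infty)$: at zero it equals $(\gamma_1-\gamma_2)^2/4$, and elsewhere $\theta_1-\theta_2$ is unbounded in $z$. So $\gamma_1=\gamma_2$, and then $\lambda_1=\lambda_2$.

From now on $(\gamma,\lambda)$ is this solution. Thus $\gamma$ is the unique minimizer of $\psi$, and we write $\psi_*=\psi(\gamma)$.

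\medskip\noindent\textbf{Part 3: The norms of $\hb$ and $\hu$.} We show that the MLE exists with probability tending to one, and that
\begin{equation}\label{norms}
\|\hb\|\toP\gamma,\qquad \|\hu\|/\sqrt p\toP\gamma/\lambda .
\end{equation}
The Gaussian min--max theorem \cite[Theorem VI.1]{TAH} states that, for compact sets of $\beta$ and $v$, a continuous function $\omega$ and any real $t$,
\[
P\Big(\min_\beta\max_v\{v^TG\beta+\omega(\beta,v)\}<t\Big)\le2P\Big(\min_\beta\max_v\{\|\beta\|h^Tv+\|v\|g^T\beta+\omega(\beta,v)\}\le t\Big).
\]
No convexity is needed. Apply it to $\mathcal L(\beta)=\max_{v\in\mathcal U}\{v^TG\beta-F^*(v)\}$, and then with the roles of $\beta$ and $v$ exchanged and $\|\beta\|=\gamma$. For compact $\mathcal I\subset[0,\infty)$ and $\mathcal K\subset\mathcal U$ we obtain
\begin{align}
P\Big(\min_{\|\beta\|\in\mathcal I}\mathcal L(\beta)<t\Big)&\le2P\Big(\min_{\mathcal I}\Psi\le t\Big),\label{G1}\\
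P\Big(\max_{v\in\mathcal K}\{-\gamma\|G^Tv\|-F^*(v)\}>t\Big)&\le2P\Big(\max_{\mathcal K}\mathcal A_\gamma\ge t\Big).\label{G2}
\end{align}
For $\mathcal K=\mathcal U$, the maximum on the left of \eqref{G2} equals $\min_{\|\beta\|\le\gamma}\mathcal L(\beta)$ by the minimax theorem. The inequalities in the rest of this part hold with probability tending to one.

Fix $\delta\in(0,\gamma)$, and choose $\varepsilon>0$ with $\psi(\gamma\pm\delta)>\psi_*+2\varepsilon$. By \eqref{Psi} and convexity, $\Psi(\gamma)<p(\psi_*+\varepsilon)$, while $\Psi>p(\psi_*+2\varepsilon)$ on $\mathcal I=[0,\gamma-\delta]\cup\{\gamma+\delta\}$. By \eqref{G1} and \eqref{G2},
\[
\min_{\|\beta\|\le\gamma}\mathcal L(\beta)<\min_{\|\beta\|\in\mathcal I}\mathcal L(\beta).
\]
Since $\mathcal L$ is convex, the MLE exists and $|\|\hb\|-\gamma|<\delta$. Now use \eqref{line} with $\Delta(\gamma)=0$, and \eqref{G1} with $\mathcal I=[0,2\gamma]$. Since $G^T\hu=0$, this gives
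\begin{equation}\label{value}
-\gamma\|G^T\hu\|-F^*(\hu)=\mathcal L(\hb)\ge p\psi_*-o_P(p).
\end{equation}

Take $u^\circ$ as in \eqref{gap}, so that $\|u^\circ\|/\sqrt p\toP\gamma/\lambda$. We have $u_i^\circ\ge c\sigma_i$ when $i\in S$ and $|h_i|\le1$, so $\|u_S^\circ\|\ge c\sqrt p$ by \eqref{SL}. Suppose that $\mathcal A_\gamma(v)\ge\Psi(\gamma)-\varepsilon p$ with $\varepsilon$ small. The first subtracted term in \eqref{gap} gives $\|v_S-u_S^\circ\|\le K\sqrt{\varepsilon p}$, and in particular $\|v\|\ge c\sqrt p/2$. The second equals
\[
\tfrac12\gamma\|g\|\,\|v\|\,\big\|v/\|v\|-u^\circ/\|u^\circ\|\big\|^2,
\]
so the two unit vectors are within $C\sqrt\varepsilon$ of each other. Comparing the norms of their restrictions to $S$ yields $|\|v\|/\|u^\circ\|-1|\le C\sqrt\varepsilon$.

Consequently, for $\mathcal K=\{v\in\mathcal U:|\|v\|/\sqrt p-\gamma/\lambda|\ge\delta\}$, there is $\varepsilon'>0$ such that $\max_{\mathcal K}\mathcal A_\gamma<p(\psi_*-\varepsilon')$. By \eqref{G2} and \eqref{value}, $\hu\notin\mathcal K$. This proves \eqref{norms}.

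\medskip\noindent\textbf{Part 4: The standard error.} We need two lemmas. Let $D=\operatorname{diag}(\sigma_i)$. For a standard Gaussian matrix $G$ with $n$ rows and $p-1$ or $p$ columns, let $G_S$ and $G_L$ be its row blocks, let $G_L^+$ be the pseudoinverse of $G_L$, and put
\[
N=\|D_SG_S\|+\sqrt{2p},\qquad \kappa=(K+2N\|G_L^+\|)^2 .
\]

\begin{lemma}\label{matrix}
Each moment of $\kappa$ is bounded as $n\to\infty$. Let $W$ be diagonal with $0\prec W\preceq D^2$, and let $0\preceq V\preceq2pI$; both may depend on $G$. Put $B=(G^TWG+V)^{-1}$ and $M=W-WGBG^TW$. Then almost surely
\[
0\preceq M\preceq\kappa I,\qquad \tr M\le Cp\kappa,\qquad \|WGB\|^2\le\kappa\|B\| .
\]
\end{lemma}

\begin{proof}
The norm $\|D_SG_S\|$ is $K$-Lipschitz in $G$, and its mean is at most $K\sqrt p+\|\sigma_S\|$. For a standard Gaussian $k\times(k+l)$ matrix with $l\ge4$, and $t\geq1$, the norm of the pseudoinverse exceeds $3t\sqrt{k+l}/(l+1)$ with probability at most $t^{-l}$. See \cite[Propositions 10.1, 10.3 and 10.4]{HMT}. Here $l\ge p/2-1$, so the moment bounds follow.

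For a unit vector $x$, we have $x^TMx=\min_w\{\|W^{1/2}(x-Gw)\|^2+w^TVw\}$. The choice $w=G_L^+x_L$ removes the rows in $L$ and gives $x^TMx\le(K+N\|G_L^+\|)^2\le\kappa$. Also $M\preceq W$, so $\tr M\le\|\sigma_S\|^2+|L|\kappa$.

For a unit vector $w$, put $x=WGBw$. Since $\|W^{1/2}GBw\|^2+\|V^{1/2}Bw\|^2=w^TBw$, we have $\|D^{-1}x\|\le\|B\|^{1/2}$ and $\|VBw\|\le(2p\|B\|)^{1/2}$. Testing $B^{-1}$ on a unit null vector of $G_L$ gives $1\le N\|B\|^{1/2}$. Thus $G_L^Tx_L=w-VBw-G_S^Tx_S$ has norm at most $2N\|B\|^{1/2}$. Together with $\|x_S\|\le K\|B\|^{1/2}$, this proves the last bound.
\end{proof}

Let $\mathcal E_d$ be the open set of $n\times d$ matrices of full column rank for which $\hb$ exists and is nonzero. On it $\hb$ is smooth, by the implicit function theorem. Given $G\in\mathcal E_d$, draw $o$ uniformly from the unit sphere of $\hb^\perp$, and complete it uniformly to an orthogonal matrix $O$ with last column $o$. The design $GO$ has the same $\|\hb\|$, $\hu$, $W$ and $M$ as $G$, and its last fitted coefficient is zero. Let $\Pi$ be the projection onto $\hu^\perp$. A subscript $0$ refers to the fit on a design $G_0$ with $d-1$ columns.

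\begin{lemma}[Rice formula]\label{rice}
Let $G$ and $G_0$ be standard Gaussian with $d$ and $d-1$ columns, where $3\le d<n$, and given $G_0$ let $x\sim N(0,\Pi_0)$. For measurable $H\ge0$,
\[
E[H(GO);\,G\in\mathcal E_d]=c_d\,E\Big[\frac{\|\hb_0\|}{\|\hu_0\|}\,(x^TM_0x)\,H(G_0,x);\ G_0\in\mathcal E_{d-1}\Big],
\]
where $c_d$ depends only on $d$ and $\sqrt d\,c_d\to1$.
\end{lemma}

\begin{proof}
If $G_0\in\mathcal E_{d-1}$, $x\perp\hu_0$ and $x^TM_0x>0$, then $(G_0,x)$ has full rank and $(\hb_0,0)$ solves its score equation. So both sides define measures on $\mathcal E_d$, and we may take $H$ continuous with compact support in $\mathcal E_d$. We compute
\[
\lim_{\varepsilon\downarrow0}\,(2\varepsilon)^{-1}E\big[H(G)\,1\{|\hb_d|\le\varepsilon\|\hb\|\}\big]
\]
in two ways. Multiplying $G$ on the right by an independent Haar matrix preserves its law and rotates $\hb$. Conditioning on $G$ then shows that the limit is $q_d\,E[H(GO);G\in\mathcal E_d]$. Here $q_d=\{1+o(1)\}\sqrt{d/(2\pi)}$ is the density at zero of one coordinate of a uniform unit vector in $\mathbb R^d$.

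Alternatively, write $G=(G_0,\,x+\zeta\hu_0/\|\hu_0\|)$, where $\zeta\sim N(0,1)$ is independent of $(G_0,x)$. By the score equation, $\hb_d=0$ exactly when $\zeta=0$. At $\zeta=0$, implicit differentiation and the Schur complement formula give
\[
\partial\hb_d/\partial\zeta=-\|\hu_0\|B_{dd}=-\|\hu_0\|/(x^TM_0x).
\]
So on the compact support of $H$ the smooth function $\hb_d/\|\hb\|$ vanishes only at $\zeta=0$, with $\zeta$-derivative bounded away from zero there. Integrating first over $\zeta$ shows that the limit is $(2\pi)^{-1/2}$ times the expectation on the right side of the lemma. Hence $c_d=(2\pi)^{-1/2}/q_d$.
\end{proof}

By \eqref{norms}, there are $\delta_n\to0$ for which the event
\[
\cG=\big\{G\in\mathcal E_p,\ |\|\hb\|-\gamma|\le\delta_n,\ |\|\hu\|/\sqrt p-\gamma/\lambda|\le\delta_n\big\}
\]
has probability tending to one. Put $J=1/(o^TBo)$. We claim that
\begin{equation}\label{two}
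E[J;\cG]\le\{1+o(1)\}\,p/\lambda,\qquad E[\tr B;\cG]\le\lambda+o(1).
\end{equation}

\emph{The first inequality.} Lemma \ref{rice} with $d=p+1$ and $H=1$ gives
\[
c_{p+1}E\big[\|\hb\|\tr(\Pi M)/\|\hu\|;\cG\big]\le1 .
\]
As $\tr M\le\tr(\Pi M)+\kappa$, it follows that
\begin{equation}\label{trM}
E[\tr M;\cG]\le\{1+o(1)\}\,p/\lambda .
\end{equation}
Now take $d=p$ and write $GO=(G_0,x)$, so that $J=x^TM_0x$. The norms that define $\cG$ are functions of $G_0$. By Lemma \ref{rice}, the law of $x$ given $G_0$ is $N(0,\Pi_0)$ reweighted by $J$. Under $N(0,\Pi_0)$, the variable $J$ has mean $t_0=\tr(\Pi_0M_0)$ and second moment at most $t_0(t_0+2\|M_0\|)$. Its reweighted mean is therefore at most $\tr M_0+2\|M_0\|$. Since $M=M_0-M_0xx^TM_0/J$, we have $\tr M_0\le\tr M+\|M_0\|$. Hence
\[
E[J;\cG]\le E[\tr M+3\|M_0\|;\cG].
\]
Finally, apply Lemma \ref{rice} with $H=\|M_0\|1_{\cG}$. On its right side $G_0$ is Gaussian and $c_p\|\hb_0\|/\|\hu_0\|\le C/p$. Lemma \ref{matrix} then gives $E[\|M_0\|;\cG]\le CE\kappa^2=O(1)$. With \eqref{trM}, this proves the first inequality.

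\emph{The second inequality.} To integrate by parts we need an estimator that exists for every $G$. Let $\chi$ be a $C^2$ function on $[0,\infty)$ that vanishes on $[0,2\gamma]$, with $0\le\chi''\le1$ everywhere and $\chi''=1$ on $[2\gamma+1,\infty)$. For $\varepsilon\in(0,1]$, put
\[
\pi(\beta)=\varepsilon\|\beta\|^2/2+p\,\chi(\|\beta\|),
\]
so that $\varepsilon I\preceq\nabla^2\pi\preceq2pI$. Let $\beta$ minimize $\mathcal L+\pi$. Until we let $\varepsilon\downarrow0$, write $u=\nabla F(G\beta)$ and $W=\nabla^2F(G\beta)$, and let $B$ and $M$ be as in Lemma \ref{matrix} with $V=\nabla^2\pi(\beta)$.

The variable $\Xi=1+\|G_S^T\sigma_S\|/p$ has bounded moments by \eqref{SL}. From $G^Tu+\nabla\pi(\beta)=0$ and \eqref{elem},
\[
p\|\beta\|(\|\beta\|-2\gamma-1)\le\beta^T\nabla\pi(\beta)=-u^TG\beta\le\tfrac12\|\beta\|\,\|G_S^T\sigma_S\|+|L| .
\]
Hence $\|\beta\|\le C\Xi$ and $0\le\beta^T\nabla\pi(\beta)\le Cp\,\Xi^2$, uniformly in $\varepsilon$. Implicit differentiation gives
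\[
\frac{\partial\beta_k}{\partial G_{ik}}=-B_{kk}u_i-(WGB)_{ik}\beta_k,\qquad
\frac{\partial u_i}{\partial G_{ik}}=M_{ii}\beta_k-(WGB)_{ik}u_i .
\]
For fixed $n$ and $\varepsilon$ these grow at most polynomially in $G$. Gaussian integration by parts in $E\sum_{i,k}G_{ik}u_i\beta_k$ therefore yields
\[
E[\|u\|^2\tr B]=E[\|\beta\|^2\tr M]-2E[u^TWGB\beta]+E[\beta^T\nabla\pi(\beta)].
\]
By Lemma \ref{matrix}, $2|u^TWGB\beta|\le p^{-1/2}\|u\|^2\tr B+p^{1/2}\kappa\|\beta\|^2$.

Now let $\varepsilon\downarrow0$. On $\cG$ we have $\|\hb\|<2\gamma$, so $\beta,u,B,M$ converge to their unpenalized versions and $\beta^T\nabla\pi(\beta)\to0$. Off $\cG$ we use the bounds above. Fatou's lemma and dominated convergence give
\[
(1-p^{-1/2})E[\|\hu\|^2\tr B;\cG]\le E[\|\hb\|^2\tr M;\cG]+Cp\,E[\kappa\Xi^2;\cG^c]+C\sqrt p\,E[\kappa\Xi^2].
\]
By \eqref{trM} the right side is at most $p\gamma^2/\lambda+o(p)$. On $\cG$ we have $\|\hu\|^2=\{1+o(1)\}p\gamma^2/\lambda^2$. This proves the second inequality in \eqref{two}.

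\emph{Conclusion.} Let $w=\hb/\|\hb\|$ and $Y=\lambda J/p$. Averaging over $o$ gives
\[
\tr B=w^TBw+(p-1)E[J^{-1}\mid G].
\]
So \eqref{two} yields $E[Y;\cG]\le1+o(1)$ and $E[Y^{-1}+w^TBw/\lambda;\cG]\le1+o(1)$. Adding these,
\[
E\big[(Y+Y^{-1}-2)+w^TBw/\lambda;\ \cG\big]\le o(1).
\]
Both terms are nonnegative. Hence $p\,o^TBo\toP\lambda$ and $w^TBw\toP0$.

By rotation invariance, the law of $(e^T\hb,e^TBe)$ is unchanged if $e$ is replaced by an independent uniform unit vector. Such a vector can be written as $tw+(1-t^2)^{1/2}o$, where $t$ is independent of $(G,o)$ and $\sqrt p\,t\toD N(0,1)$. Then $e^T\hb=t\|\hb\|$, and
\[
\big|(e^TBe)^{1/2}-\{(1-t^2)\,o^TBo\}^{1/2}\big|\le|t|\,(w^TBw)^{1/2}=o_P(p^{-1/2}).
\]
This proves \eqref{goal}, and with it Theorem \ref{thm1}. \qed

\subsection{Proof of Theorem \ref{thm2}}

Write
\[
H(s)=P(R>s),\qquad V(s)=s^{-2}E[R^2\,1\{R\le s\}],\qquad Q(s)=H(s)+V(s).
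\]
The function $Q(s)=E\min(R^2/s^2,1)$ is continuous, with limits $1$ at zero and $0$ at infinity. For deterministic $s=s_n$, put $\sigma_i=R_i/s$. The mean measure $\bar m_n=Em_n$ has mass $nQ(s)/p$. If this mass is bounded, the integral of any bounded function against $m_n$ has variance $O(1/p)$. Hence $\bar m_n\to m$ implies $m_n\to m$ in probability. We can then condition on the $R_i$ and apply Theorem \ref{thm1} along almost surely convergent subsequences. It remains to identify $m$ in each case.

(a) Choose $s$ with $nQ(s)=3p$, so that $s\to\infty$. Under \eqref{dan}, $Q(s)/V(s)\to1$ and $s^2V(s)$ is slowly varying \cite[Section XVII.5]{Feller}. For every $\varepsilon\in(0,1)$,
\[
\bar m_n([0,\varepsilon])=3\varepsilon^2V(\varepsilon s)/Q(s)\to3 .
\]
Thus $m=3\delta_0$ and $\rho=1$.

(b) Since \eqref{dan} fails, there are $C_0\ge16$ and arbitrarily large $s$ with $V(s)\le C_0H(s)$. Fix $K\ge4$ with $K^\eta>8$. If such an $s$ has $H(Ks)>H(s)/8$, then
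\[
\frac{V(Ks)}{H(Ks)}\le\frac{8\{K^{-2}V(s)+H(s)\}}{H(s)}\le\frac{C_0}2+8\le C_0 ,
\]
so $Ks$ is another such point. This step cannot be repeated forever, because $H(K^ls)=O(K^{-l\eta})=o(8^{-l})$ by Markov's inequality. Hence there are $s_k\to\infty$ with
\[
V(s_k)\le C_0H(s_k),\qquad H(Ks_k)\le H(s_k)/8 .
\]
With $\sigma=R/s_k$, the measures $3Q(s_k)^{-1}E[(\sigma^2\wedge1)\delta_\sigma]$ have mass $3$. They give mass at most $3/8$ to $(K,\infty]$, and at least $21/\{8(1+C_0)\}$ to $[1,K]$. Pass to a subsequence along which they converge to a measure $m$. Then $m(\{\infty\})\le3/8$ and $m([1,K])>0$, so the corresponding $\rho$ exceeds one. It has been constructed from the law of $R$ alone.

Given $(p_n)$, let $n_k$ be the least $n$ with $3p_n/n\le Q(s_k)$. Then $n_k\to\infty$, and $n_kQ(s_k)/p_{n_k}\to3$ because $p_{n+1}/p_n\to1$. With $s=s_k$ we obtain $\bar m_{n_k}\to m$, as required.

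(c) Fix $s$ with $Q(s)>2c_0$ and put $\sigma=R/s$. Then $m=c_0^{-1}E[(\sigma^2\wedge1)\delta_\sigma]$ has mass greater than $2$ and is carried by $(0,\infty)$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Choose $s$ with $nQ(s)=3p$. Karamata's theorem \cite[Section VIII.9]{Feller} gives $Q(s)/H(s)\to2/(2-a)$, so $(n/p)H(ts)\to\frac32(2-a)t^{-a}$ for every $t>0$. On $(0,\infty)$, the measures $\bar m_n$ therefore converge vaguely to
\[
m(d\sigma)=\tfrac32a(2-a)(\sigma^2\wedge1)\,\sigma^{-1-a}\,d\sigma .
\]
This measure has mass $3$, so no mass escapes to the endpoints. As in the preceding proof, $T_j\toD N(0,\rho)$ with $\rho=\gamma^2/\lambda>1$.

Put $\tau=\sqrt\lambda\,\sigma$. Equation \eqref{prox} becomes $\theta+\tau^2b'(\theta)=\sqrt\rho\,\tau z$, which says that $x=\theta/\tau$ attains the minimum in $\mathcal M(\tau,\rho)$. Hence $\mathcal M=E[f+\lambda u^2/2]$, and the envelope theorem gives $\tau\,\partial_\tau\mathcal M=E[\theta b'(\theta)]$. By Lemma \ref{scalar}(b), for every $\rho>0$,
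\begin{equation}\label{ends}
\lim_{\tau\to0}\mathcal M(\tau,\rho)/\tau^2=(\rho-1)/8,\qquad \lim_{\tau\to\infty}\mathcal M(\tau,\rho)=\rho/4-\log2 .
\end{equation}
The relation $\av{\theta b'(\theta)}=0$ reads $\int_0^\infty\tau^{-a}\,\partial_\tau\mathcal M\,d\tau=0$. Integration by parts gives \eqref{rhoa}, the boundary terms vanishing by \eqref{ends}.

The minimum in the definition of $\mathcal M$ is a strictly convex function of $\sqrt\rho\,Z$, so $\mathcal M$ is strictly increasing in $\rho$. The integral $I(a,\rho)$ in \eqref{rhoa} is thus strictly increasing in $\rho$, and it is jointly continuous by dominated convergence. So its root $\rho_a$ is unique and continuous in $a$. By \eqref{ends}, $I(a,\rho)\to\infty$ as $a\uparrow2$ for each $\rho>1$, and $aI(a,\rho)\to\rho/4-\log2$ as $a\downarrow0$. These facts give the two limits of $\rho_a$.

It remains to prove that $\rho_a<\rho_0:=4\log2$. It suffices to show that $\mathcal M(\tau,\rho_0)>0$ for all $\tau>0$. For $\mu\in[0,1]$, convex duality and the entropy bound in \cite{Top} give
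\[
b(\theta)-\mu\theta\ge-\mu\log\mu-(1-\mu)\log(1-\mu)\ge\rho_0\,\mu(1-\mu).
\]
Insert this in the definition of $\mathcal M$ and minimize over $x$. With $t=\tau/\sqrt{\rho_0}$ and $k(r)=E(Z-r)_+^2$,
\[
\frac{\mathcal M(\tau,\rho_0)+\log2}{\rho_0}\ge E\max_{0\le\mu\le1}\Big\{(1+tZ)\mu-\Big(1+\frac{t^2}2\Big)\mu^2\Big\}
=\frac{1+t^2-t^2\{k(1/t)+k(t+1/t)\}}{4+2t^2}.
\]
The function $k$ is log-concave, being a convolution of log-concave functions. It has $k(0)=1/2$ and $k'(0)/k(0)=-4\varphi(0)<-1$. Hence $k(r)\le e^{-r}/2\le1/\{2(1+r)\}$ for $r\ge0$, and
\[
k(1/t)+k(t+1/t)<k(1/t)+k(t)\le1/2 .
\]
The lower bound above therefore exceeds $1/4=(\log2)/\rho_0$. Thus $\mathcal M(\tau,\rho_0)>0$. \qed

\end{document}
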